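# Supercell Universality of Crystalline Equivariant Graph Neural Networks: A Smoothness Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A crystal does not change when its unit cell is replaced by a supercell, but the input of a crystalline equivariant graph neural network (EGNN) does. We ask whether a single such network can predict a property of the crystal correctly on supercells of every size. Within a class of activations that includes ReLU, ELU, SiLU, GELU and tanh, we prove that this is possible for all continuous properties if and only if the activation is *not* infinitely differentiable. With SiLU, GELU or tanh, the dependence of any fixed network on the atomic positions decays exponentially in the side length of the supercell. With ReLU, eleven layers and ten Fourier harmonics approximate any continuous site property on a compact family of crystals, using one set of weights for all diagonal supercells of bounded aspect ratio. In general, if the $r$-th derivative of the activation is the first to jump, the number of layers required lies between $r/3$ and $2r+9$.

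## 1 Introduction

Generative models for materials often use a fully connected graph network whose messages depend on the Gram matrix of the lattice and on Fourier features of relative fractional coordinates [JHL+23, MCSW24]. Cao, Song, Zhang and Zhao [CSZZ25] formalized this *crystalline EGNN*. They placed it in uniform $\mathsf{TC}^0$ when it has constant depth, linear width and polynomial precision.

Their formalization describes a crystal in two ways: by a unit cell, and by the infinite set of its atoms. The network reads the first description, while physical properties depend only on the second. In particular, a block of $m\times m\times m$ cells is a different input with the same atom set.

Jiao et al. [JHL+23] set this ambiguity aside by always using a primitive cell. However, an arbitrarily small generic displacement of the atoms turns a supercell into a primitive cell. By continuity, a network that is wrong on a supercell is also wrong on nearby primitive cells. This leads to our question:

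> *Which properties of a crystal can one fixed EGNN compute on supercells of all sizes?*

One expects the answer to be "almost none". As $m$ grows, the fractional coordinates become equidistributed. Each message sum is then a Riemann sum for an integral that does not involve the atomic positions.

We show that this expectation is correct for smooth activations and fails as soon as any derivative of the activation jumps. A jump leaves a quadrature error of polynomial size, which sum aggregation can amplify. We design a message whose amplified error is of order $1/m$, the distance between neighboring atoms in fractional coordinates. The network then uses this number as a ruler to inspect the neighborhood of each atom.

**Contributions.** For the regular activations of Definition 3.8, we prove the following.

- **Smooth networks forget positions.** For infinitely differentiable activations, the influence of the atomic positions decays faster than every power of $m$. For the usual analytic activations we give an explicit exponential bound (Theorem 5.1).
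- **Non-smooth networks are universal.** If the $r$-th derivative is the first to jump, then $2r+9$ layers and ten harmonics approximate any continuous site property on all diagonal supercells of bounded aspect ratio at once (Theorem 5.2).
- **Smoothness determines depth.** At least $r/3$ layers are necessary, whatever the width and the number of harmonics. With fewer layers, only properties of composition and volume can be approximated (Theorem 5.3).

The lower bounds use no complexity-theoretic assumption.

**Roadmap.** Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 analyzes building blocks and layers on large supercells. Section 5 assembles them into the main theorems, and Section 6 lists what remains open.

## 2 Related Work

**Crystal networks and supercells.** The architecture studied here was introduced in DiffCSP [JHL+23], building on [SHW21]. Networks built on Cartesian neighbor lists can be made independent of the cell by design [XG18, YLLJ22], because the geometry is computed before the network runs. Polat et al. [PSKK26] measure how generative models, including DiffCSP, behave on growing nanoparticles. We know of no earlier theorem, positive or negative, on what the fractional-coordinate architecture can compute across supercells.

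**Expressiveness of geometric networks.** Completeness and incompleteness results for geometric message passing ask which pairs of configurations can be distinguished [PC22, JBM+23, DADM26]. Completeness gives universal approximation on compact sets of inputs. Our inputs have unboundedly many atoms, so that argument does not apply directly.

**Uniform expressivity and activations.** A single network with truncated ReLU expresses any given graded modal query on graphs of all sizes [BKM+20]. The closest predecessor of our separation is due to Khalife and Tonelli-Cueto [KT24]. They show that this fails for bounded Pfaffian activations that saturate superpolynomially, such as tanh. Their obstruction is saturation, and their theorem does not cover SiLU or GELU. Our model is different, and our obstruction is smoothness. In this model we obtain an exact criterion, universality whenever it is met, and the optimal depth up to a constant factor. For distinguishing inputs without a margin, analytic activations can instead be stronger than piecewise polynomial ones [KB23].

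**Continuum limits and aliasing.** Our negative result follows the familiar plan of comparing a graph network with a continuum limit [KBV20, RCR20]; see also the zero-one laws of [AIC23]. We handle unnormalized sums through the classical rapid convergence of the periodic trapezoidal rule [TW14]. That nonlinearities reveal a sampling grid through aliasing was observed for image generators in [KAL+21]. The extra power of messages that depend on the receiver, which we use to multiply by the number of atoms, is studied in [GR24].

## 3 Preliminary

Sections 3.1 and 3.2 define the inputs and the network. Section 3.3 describes the activations, and Section 3.4 records two standard tools. We write $\mathbb T=\mathbb R/\mathbb Z$, $t_+=\max\{t,0\}$ and $\mathbf i=\sqrt{-1}$. Vectors carry the sup norm, and matrices the induced norm.

### 3.1 Crystals and Supercells

Fix a finite set $\mathcal A$ of species, encoded as one-hot vectors.

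**Definition 3.1 (Cell and environment).** A *cell* is a triple $\mathcal C=(A,F,L)$. It consists of species $a_1,\dots,a_n\in\mathcal A$, distinct fractional coordinates $f_1,\dots,f_n\in\mathbb T^3$, and an invertible matrix $L\in\mathbb R^{3\times3}$. The *environment* of atom $i$ is the atom set centered at that atom:
$$E(\mathcal C,i):=\{(a_j,\;L(f_j-f_i+z)) : j\in[n],\ z\in\mathbb Z^3\}.$$
Two environments are *congruent* if they differ by an orthogonal map.

The cells with a given $A$ form a manifold, and the space of all cells is the disjoint union of these manifolds. In particular, $n$ is bounded on a compact family of cells.

**Definition 3.2 (Site property).** A *site property* is a real function $P(\mathcal C,i)$, continuous in $\mathcal C$, that takes equal values on congruent environments.

Examples are the distance to the nearest neighbor and the site energy of a continuous finite-range pair potential. Averaging over $i$ gives intensive quantities such as the energy per atom.

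**Definition 3.3 (Supercell).** Let $M\in\mathbb Z^{3\times3}$ have positive determinant. The *supercell* $\mathcal C^M$ has lattice matrix $LM$ and $N:=n\det M$ atoms. Its atom $(i,z)$, for $z\in\mathbb Z^3/M\mathbb Z^3$, has species $a_i$ and fractional coordinate $M^{-1}(f_i+z)$.

Atom $(i,z)$ of $\mathcal C^M$ has environment $E(\mathcal C,i)$. Except in the proof of Theorem 5.3, we take $M=\mathrm{diag}(m_1,m_2,m_3)$ with positive entries and put $m:=\min_c m_c$. We call $M$ *$\alpha$-balanced* if $\max_c m_c\le\alpha m$.

### 3.2 The EGNN Architecture

An MLP is an alternating composition of affine maps and a coordinatewise activation $\sigma$, beginning and ending with an affine map. An affine map counts as an MLP without hidden layers.

**Definition 3.4 (EGNN, [JHL+23, CSZZ25]).** Let $\psi_K(x):=(\cos2\pi\nu x_c,\ \sin2\pi\nu x_c)_{c\in[3],\nu\in[K]}$. An EGNN with $q$ layers and $K$ harmonics starts from $h_i^0:=\phi_{\rm in}(a_i)\in\mathbb R^d$ and computes, for $l\in[q]$,
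$$h_i^{l}:=h_i^{l-1}+\phi^l_{\rm upd}\Big(h_i^{l-1},\ \sum_{j}\phi^l_{\rm msg}\big(h_i^{l-1},h_j^{l-1},L^\top L,\psi_K(f_j-f_i)\big)\Big).$$
All the maps $\phi$ are MLPs, and $j$ ranges over all atoms of the input. The output $\mathsf{EGNN}(\mathcal C)_i$ is the first coordinate of $h_i^q$.

**Remark 3.5.** We use the feature map of [JHL+23]. The version printed in [CSZZ25] contains $\cos(\pi jx)$ for odd $j$. This changes sign under $x\mapsto x+1$, so it is not a function on $\mathbb T$.

**Fact 3.6 (Copies agree).** On input $\mathcal C^M$, the hidden state of atom $(i,z)$ does not depend on $z$.

We therefore write $\mathsf{EGNN}(\mathcal C^M)_i$ for the common output of the copies of atom $i$.

**Definition 3.7 (Supercell universality).** Fix $\sigma$, $q$ and $K$. A site property $P$ is *approximable* if, for every compact family $\mathcal D$ of cells, every $\alpha\ge1$ and every $\eta>0$, there is one EGNN with these parameters such that
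$$|\mathsf{EGNN}(\mathcal C^M)_i-P(\mathcal C,i)|\le\eta$$
for all $\mathcal C\in\mathcal D$, all $i$, and all $\alpha$-balanced $M$. The triple $(\sigma,q,K)$ is *supercell-universal* if every site property is approximable.

The widths and weights may depend on $P,\mathcal D,\alpha,\eta$, but not on $M$.

### 3.3 Activation Functions

**Definition 3.8 (Regular activation and its order).** A continuous function $\sigma:\mathbb R\to\mathbb R$ is *regular* if:

- outside a finite set it is $C^\infty$, and each derivative of positive order is bounded there;
- it has affine asymptotes at $-\infty$ and $+\infty$, and they are different.

Its *order* $r$ is the least integer with $\sigma\notin C^r(\mathbb R)$. We put $r=\infty$ if $\sigma\in C^\infty(\mathbb R)$.

ReLU, leaky ReLU and hard-swish have order $1$. Softsign and the standard ELU have order $2$. The spline $\sum_{l=0}^r(-1)^l\binom rl(t-l)_+^r$ has order $r$, so every finite order occurs.

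We call a regular $\sigma$ *strip-analytic* if it extends holomorphically to a neighborhood of the strip $|\mathrm{Im}\,t|\le1$, with bounded derivative on the strip. SiLU, GELU, softplus and tanh are strip-analytic.

Translating the argument of $\sigma$, or multiplying $\sigma$ by a nonzero constant, does not change the class of MLPs.

**Fact 3.9 (Normal form).** Let $\sigma$ be regular of order $r<\infty$. After these two operations, there are $\rho>0$ and smooth functions $\sigma_0,\theta$ with $\theta(0)=1$ such that
$$\sigma(t)=\sigma_0(t)+t_+^r\,\theta(t)\qquad\text{for }|t|\le\rho.$$

### 3.4 Tools from Approximation Theory

**Fact 3.10 (Aliasing formula).** If $g:\mathbb T\to\mathbb R$ is Lipschitz, with Fourier coefficients $\widehat g(\nu)$, then
$$\frac1m\sum_{z=0}^{m-1}g\Big(\frac{x+z}m\Big)=\sum_{\nu\in\mathbb Z}\widehat g(m\nu)\,e^{2\pi\mathbf i\nu x}.$$

We use the theorem of Leshno et al. [LLPS93]: for continuous non-polynomial $\sigma$, MLPs with one hidden layer approximate every continuous function on $\mathbb R^k$ uniformly on compact sets. A regular activation is never a polynomial, because its asymptotes differ.

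**Lemma 3.11 (Approximation from separating features).** Let $\sigma$ be regular, let $X$ be a compact metric space, and let $\mathcal F$ be a family of continuous real functions on $X$. Suppose that $P:X\to\mathbb R$ is continuous, and that $P(x)=P(x')$ whenever all members of $\mathcal F$ agree at $x$ and $x'$. Then $P$ is a uniform limit of functions $\Phi(Z_1,\dots,Z_k)$, where $Z_1,\dots,Z_k\in\mathcal F$ and $\Phi$ is an MLP with one hidden layer.

The statements of this section are proved in Appendix A.

## 4 Crystalline EGNNs on Large Supercells

Throughout this section, $\sigma$ is regular of order $r$. Section 4.1 bounds how much positional information survives aggregation. Section 4.2 constructs three small MLPs, and Section 4.3 uses them in EGNN layers that recover this information.

### 4.1 Loss of Positional Information

Let $S\ge1$ bound $|\sigma'|$, on the strip if $\sigma$ is strip-analytic and on the real line otherwise. A *weight bound* for an EGNN is a number $\Lambda$ such that every message or update MLP, with weight matrices $W_0,\dots,W_D$, satisfies
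$$S^D\prod_{l=0}^D\max\{1,\|W_l\|\}\le\Lambda .$$
These MLPs are then $\Lambda$-Lipschitz. Define the *quadrature error*
$$\Delta:=\sup_{g,\,x}\Big|\frac1{\det M}\sum_{z\in\mathbb Z^3/M\mathbb Z^3}g\big(M^{-1}(x+z)\big)-\int_{\mathbb T^3}g\Big|.$$
Here $g$ ranges over the coordinates of $\phi^l_{\rm msg}(h,h',G,\psi_K(\cdot))$, for all layers $l$ and all values of $h,h',G$.

**Lemma 4.1 (Quadrature error of a message).**

(a) For each integer $1\le k\le r$, we have $\Delta=O(m^{-k})$. The constant depends only on the network and on $k$.

(b) If $\sigma$ is strip-analytic, then $\Delta\le36\Lambda\, e^{-m/(2K\Lambda)}$.

The proof is in Appendix B. The bounds are uniform because $h,h',G$ only shift biases, however large they become.

**Lemma 4.2 (Comparison with a uniform medium).** If $\mathcal C=(A,F,L)$ and $\mathcal C'=(A,F',L)$, then
$$|\mathsf{EGNN}(\mathcal C^M)_i-\mathsf{EGNN}(\mathcal C'^M)_i|\le\frac{2\Delta}{\Lambda}\,(2\Lambda^2N)^q .$$

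*Proof.* Define $\bar h_i^l$ by the recursion of Definition 3.4, with the message sum replaced by
$$\det M\sum_{j=1}^n\int_{\mathbb T^3}\phi^l_{\rm msg}\big(\bar h_i^{l-1},\bar h_j^{l-1},ML^\top LM,\psi_K(x)\big)\,dx .$$
These states do not depend on $F$. Let $e_l:=\max_i\|h_i^l-\bar h_i^l\|$, so that $e_0=0$.

In layer $l$, the true and the modified sums differ by at most $N(\Lambda e_{l-1}+\Delta)$. This number also bounds $e_{l-1}$, so
$$e_l\le e_{l-1}+\Lambda N(\Lambda e_{l-1}+\Delta)\le2\Lambda^2N\,e_{l-1}+\Lambda N\Delta .$$
Summing the geometric series gives $e_q\le(\Delta/\Lambda)(2\Lambda^2N)^q$. Apply this bound to both cells. ∎

### 4.2 Basic Building Blocks

For the rest of Section 4, assume that $r<\infty$ and that $\sigma$ is in the normal form of Fact 3.9. A finite difference of high order isolates the singular point of $\sigma$.

**Lemma 4.3 (Bump).** Let $R>r$ be an integer. There are an MLP $B(t,\tau)$ with one hidden layer and a continuous function $b$, supported in $[-R,R]$ and with $b(0)=1$, such that as $\tau\downarrow0$:

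(i) $B(t,\tau)=O(\tau^R)$, uniformly for $R\tau\le|t|\le\rho/2$;

(ii) $\tau^{-r}B(\tau y,\tau)\to b(y)$, locally uniformly in $y$.

*Proof.* Put
$$B(t,\tau):=\sum_{l=0}^R(-1)^l\binom Rl\sigma\big(t+(1-l)\tau\big),\qquad b(y):=\sum_{l=0}^R(-1)^l\binom Rl(y+1-l)_+^r .$$
Then $b(0)=1$ and $b(y)=0$ for $y\le-1$. Also $b(y)=0$ for $y\ge R-1$, since an $R$-th difference annihilates polynomials of degree $r$.

In case (i), all arguments of $\sigma$ lie in $[-\rho,\rho]$ and on one side of $0$. The function is smooth there, so its $R$-th difference is $O(\tau^R)$. In case (ii), $\sigma_0$ contributes $O(\tau^R)$, and $t_+^r\theta(t)$ contributes $\tau^r(b(y)+O(\tau))$. ∎

Next we need a conjunction that works on very small numbers. Let $\gamma:=1$ if $r=1$, and $\gamma:=4$ otherwise.

**Lemma 4.4 (Gate).** There is an MLP $\Pi:\mathbb R^4\to\mathbb R$ with two hidden layers such that:

(i) $|\Pi(u)|=O(\min_c|u_c|)$ on all of $\mathbb R^4$;

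(ii) as $t\downarrow0$, the function $t^{-\gamma}\Pi(tu)$ converges locally uniformly to a continuous function $\Pi_0(u)$ with $\Pi_0(1,1,1,1)=1$.

*Proof.* Consider
$$\Gamma(u,v):=\sigma(t_0+u)+\sigma(t_0-v)-\sigma(t_0+u-v)-\sigma(t_0).$$
It is Lipschitz and vanishes on both axes. Hence $|\Gamma(u,v)|=O(\min\{|u|,|v|\})$.

**Case 1.** If $r=1$, take $t_0=0$. Then $t^{-1}\Gamma(tu,tv)\to u_++(-v)_+-(u-v)_+$.

**Case 2.** If $r\ge2$, then $\sigma$ is $C^1$ and not affine. So it has a smooth point $t_0$ with $\sigma''(t_0)\ne0$. After dividing $\Gamma$ by $\sigma''(t_0)$, we have $t^{-2}\Gamma(tu,tv)\to uv$.

In both cases the convergence is locally uniform, and the limit equals $1$ at $(1,1)$. Take $\Pi(u):=\Gamma(\Gamma(u_1,u_2),\Gamma(u_3,u_4))$. ∎

The last building block comes from the asymptotes. If their slopes differ, then $\sigma(t+1)-\sigma(t)$ has different finite limits at $\pm\infty$. Otherwise $2\sigma(t)-\sigma(2t)$ does. After normalizing, we obtain a bounded MLP $H$ with one hidden layer, $H(-\infty)=0$ and $H(+\infty)=1$.

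**Lemma 4.5 (Division of large numbers).** For all $W,\eta>0$, there are $v_0>0$ and a bounded MLP $\mathsf{DIV}$ with one hidden layer such that $|\mathsf{DIV}(u,v)-u/v|\le\eta$ whenever $v\ge v_0$ and $|u|\le Wv$.

*Proof.* Let $\delta:=\eta/(3+\sup|H|)$ and $w_l:=-W+l\delta$ for $1\le l\le\lceil2W/\delta\rceil$. Put
$$\mathsf{DIV}(u,v):=-W+\delta\sum_lH(u-w_lv).$$
If each summand were $\mathbf 1[u/v>w_l]$, the error would be at most $\delta$. At most one index satisfies $|u/v-w_l|<\delta/2$, and it adds an error of at most $(1+\sup|H|)\delta$. All other summands converge uniformly to their indicators as $v\to\infty$. For large $v$ they add an error of at most $\delta$ in total. ∎

### 4.3 EGNN Layers

Fix a compact family $\mathcal D$, a bound $\alpha$, and $K\ge10$. An *instance* is a triple $(\mathcal C,i,M)$ with $\mathcal C\in\mathcal D$ and $M$ $\alpha$-balanced. Asymptotic notation refers to $m\to\infty$ and is uniform over instances. In particular, $N=\Theta(m^3)$.

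A *register* is a coordinate of the hidden state, viewed as a function of the instance. Initially the registers hold the one-hot species vector and zeros. The residual connection preserves every register that a layer does not update. MLPs with equally many hidden layers can run in parallel. Finally, a layer with affine maps can **multiply a register by $N$**: each message is just the receiver's own value.

The key step is to produce a number of order $1/m$.

**Lemma 4.6 (Ruler).** Let $p$ be the least integer with $p\ge\max\{9,r\}$ and $p\equiv3\pmod6$. Then $p/3$ layers compute a register $\varepsilon$ that is the same at all atoms, is positive for large $m$, and satisfies $\varepsilon=\Theta(1/m)$.

*Proof.* **Part 1: The message.** Let
$$s(x):=\sin2\pi x,\qquad \xi(x):=\tfrac14(1+\cos2\pi x),\qquad u:=s\,(1+s^{p-r}\xi).$$
Since $0\le p-r\le8$, the function $u$ is a trigonometric polynomial of degree at most $10$. It has the same sign as $s$, and $|u|\le3/2$. With $\lambda:=\rho/2$, define
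$$\chi:=\sigma(\lambda u)-\sigma(\lambda s)-\mu,$$
where the constant $\mu$ makes $\widehat\chi(0)=0$. Thus $\chi(x_1)$ is an MLP applied to $\psi_K(x)$.

Write $J(t):=t^r\theta(t)$. By the normal form, $\chi$ is a smooth periodic function plus $\mathbf 1_{(0,1/2)}\,w$, where
$$w:=J(\lambda u)-J(\lambda s)=\lambda s^{p-r+1}\xi\int_0^1J'\big(\lambda s(1+t\,s^{p-r}\xi)\big)\,dt .$$
The derivative $J'(t)$ is $t^{r-1}$ times a smooth function with value $r$ at $0$. Hence $w=s^p\xi v$ with $v$ smooth and $v(0)>0$. So $w$ vanishes to order exactly $p$ at $0$, and to order at least $p+2$ at $1/2$. Integrating by parts $p+2$ times gives
$$\widehat\chi(\nu)=\frac{w^{(p)}(0)}{(2\pi\mathbf i\nu)^{p+1}}+O(|\nu|^{-p-2})\qquad(\nu\ne0).$$
Since $p+1$ is even, we can multiply $\chi$ by a real constant so that $\widehat\chi(\nu)=|\nu|^{-p-1}+O(|\nu|^{-p-2})$.

**Part 2: Two sums.** The first layer sums the message $\chi(x_1)$. By Fact 3.10, each copy of atom $i$ obtains
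$$U_i=\det M\sum_{j=1}^n\sum_{\nu\ne0}\widehat\chi(m_1\nu)\,e^{2\pi\mathbf i\nu(f_{j,1}-f_{i,1})}.$$
The second layer sums the senders' values of $U$. Every atom obtains
$$V=\det M\sum_{i=1}^nU_i=(\det M)^2\,m_1^{-p-1}\big(\beta(\mathcal C)+O(1/m)\big),$$
where
$$\beta(\mathcal C):=\sum_{\nu\ne0}|\nu|^{-p-1}\Big|\sum_{j=1}^ne^{2\pi\mathbf i\nu f_{j,1}}\Big|^2 .$$
If $\beta(\mathcal C)$ were zero, the sum of the point masses at $f_{1,1},\dots,f_{n,1}$ would have the Fourier coefficients of $n$ times Lebesgue measure. This is impossible. Since $\beta$ is continuous and $\mathcal D$ is compact, $\beta$ lies between two positive constants. Therefore $V=\Theta(m^{5-p})$, and $V>0$ for large $m$.

**Part 3: Amplification.** Another $(p-6)/3$ layers compute $\varepsilon:=N^{(p-6)/3}\,V=\Theta(1/m)$. ∎

For ReLU, this message is a constant multiple of $(\sin2\pi x)_+^9(1+\cos2\pi x)$ minus its mean.

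We now measure fractional displacements in units of $\varepsilon$. For large $m$, the matrix $T:=\varepsilon M$ lies in a fixed compact set $\mathcal T$ of diagonal matrices with positive diagonal entries.

**Definition 4.7 (Rescaled features).** Let $X$ be the compact space of triples $(\mathcal C,i,T)$ with $\mathcal C\in\mathcal D$ and $T\in\mathcal T$. On $X$ define
$$Y:=\{(a_j,\;T^{-1}(f_j-f_i+z)):j\in[n],\ z\in\mathbb Z^3\},\qquad \mathcal G:=\frac{TL^\top LT}{n\det T}.$$
Let $\kappa:=\gamma r$, and apply Lemma 4.3 with $R:=\kappa+4$. For $a\in\mathcal A$, $y\in\mathbb R^3$ and $\delta>0$, the *probe* $Z_{a,y,\delta}:X\to\mathbb R$ is
$$Z_{a,y,\delta}:=\sum_{y':\,(a,y')\in Y}g\Big(\frac{y'-y}\delta\Big),\qquad g(v):=\Pi_0\big(b(v_1),b(v_2),b(v_3),1\big).$$

The function $g$ is continuous, and $g(0)=1$. By Lemma 4.4(i), it is supported in $[-R,R]^3$. Hence every probe is continuous on $X$.

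**Lemma 4.8 (Probe layer).** Given the register $\varepsilon$ and finitely many probes, one layer computes for each probe $Z$ a register equal to
$$\varepsilon^\kappa\big(Z(\mathcal C,i,\varepsilon M)+o(1)\big).$$

*Proof.* It suffices to treat one probe $Z_{a,y,\delta}$. Let $x\in[-\frac12,\frac12)^3$ be the fractional displacement from the receiver to a sender of species $a_j$. Put $\lambda:=\rho/16$, $\tau:=\lambda\delta\varepsilon$, and
$$t_c:=\lambda\Big(\frac{\sin2\pi x_c}{2\pi}-\varepsilon y_c\Big)\quad(c\in[3]),\qquad t_4:=\lambda\Big(\mathbf 1[a_j\ne a]+\sum_{c=1}^3(1-\cos2\pi x_c)\Big).$$
These five quantities are affine in the inputs of the message map. For large $m$, all $|t_c|$ are at most $\rho/2$. We use the message
$$\Pi\big(B(t_1,\tau),B(t_2,\tau),B(t_3,\tau),B(t_4,\tau)\big),$$
which is an MLP with three hidden layers.

Suppose that $m$ is large and $|t_c|<R\tau$ for all four $c$. The bound on $t_4$ forces $a_j=a$ and $\|x\|\le1/4$. In this range $|x_c|\le|\sin2\pi x_c|/4$, so the other three bounds give $\|x\|\le D\varepsilon$ for a constant $D$. Enlarge $D$ so that $D\ge\|y\|+R\delta$. Call a sender *near* if $a_j=a$ and $\|x\|\le D\varepsilon$.

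**Case 1: Senders that are not near.** Some $c$ satisfies $|t_c|\ge R\tau$. By Lemmas 4.3(i) and 4.4(i), the message is $O(\tau^R)$. Since $N=O(\tau^{-3})$, these senders contribute $O(\tau^{\kappa+1})$ in total.

**Case 2: Near senders.** We have $M^{-1}=\varepsilon T^{-1}$. Once $D\varepsilon<1/2$, the relation $x=\varepsilon y'$ therefore matches the near senders bijectively with the points $(a,y')\in Y$ satisfying $\|y'\|\le D$. There are $O(1)$ such points, and they include all that contribute to the probe. For each of them,
$$\frac{t_c}\tau=\frac{y'_c-y_c}\delta+o(1)\quad(c\in[3]),\qquad\frac{t_4}\tau=O(\varepsilon).$$
By Lemmas 4.3(ii) and 4.4(ii), the message is $\tau^\kappa\big(g((y'-y)/\delta)+o(1)\big)$.

The message sum is thus $\tau^\kappa(Z_{a,y,\delta}+o(1))$. An affine update divides it by the constant $(\lambda\delta)^\kappa$. ∎

The scale $T$ is unknown to the network. The next lemma shows that it is not needed.

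**Lemma 4.9 (The features determine the environment).** If two points of $X$ agree on $\mathcal G$ and on all probes, then their environments are congruent.

*Proof.* Mark the data of the second point by primes. Suppose that $(a,y)\in Y\setminus Y'$. Both sets are locally finite. So for small $\delta$, the probe $Z_{a,y,\delta}$ equals $1$ at the first point and $0$ at the second, a contradiction. By symmetry, $Y=Y'$.

The set $Y$ has $n\det T$ points per unit volume. Hence $n\det T=n'\det T'$, and $\mathcal G=\mathcal G'$ gives $(LT)^\top LT=(L'T')^\top L'T'$. So $L'T'=QLT$ for an orthogonal matrix $Q$. The two environments are the images of $Y$ under $LT$ and $L'T'$. ∎

Our estimates hold only for large supercells. The remaining ones form a compact set and can be handled afterwards.

**Lemma 4.10 (Correction on small supercells).** Suppose that an EGNN approximates a site property within $\eta/2$ on all instances with $N>N_0$. Then three further layers give error at most $\eta$ on all instances. Their MLPs have at most one hidden layer.

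The proof is in Appendix B.

## 5 Main Results

We first state the negative result, then the positive one, and then combine them.

**Theorem 5.1 (Smooth networks forget positions).** Let $\sigma$ be regular of order $r$. Fix an EGNN with $q$ layers, $K$ harmonics and weight bound $\Lambda$. Let $\mathcal C=(A,F,L)$ and $\mathcal C'=(A,F',L)$ have $n$ atoms, and put
$$D_m:=\max_i|\mathsf{EGNN}(\mathcal C^{mI})_i-\mathsf{EGNN}(\mathcal C'^{mI})_i|.$$

(a) For every integer $1\le k\le r$, we have $D_m=O(m^{3q-k})$.

(b) If $\sigma$ is strip-analytic, then $D_m\le72\,(2\Lambda^2nm^3)^q\,e^{-m/(2K\Lambda)}$.

*Proof.* Insert the bounds of Lemma 4.1 into Lemma 4.2, with $N=nm^3$. ∎

For example, take two species on a face-centered cubic lattice, with $f_1=0$. The choice $f_2=(\frac12,\frac12,\frac12)$ gives rock salt, and $f_2=(\frac14,\frac14,\frac14)$ gives zinc blende. These structures have different bond lengths and coordination numbers. Yet any fixed SiLU network gives exponentially close outputs on their large supercells.

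Part (b) also applies to networks that vary with $m$. For fixed $q$ and $n$, keeping a constant gap requires $K\Lambda=\Omega(m/\log m)$.

**Theorem 5.2 (Non-smooth networks are universal).** Let $\sigma$ be regular of order $r<\infty$, and let $K\ge10$. Then $(\sigma,2r+9,K)$ is supercell-universal, using MLPs with at most three hidden layers.

*Proof.* Fix $P,\mathcal D,\alpha,\eta$, and use the notation of Section 4.3. View $P$ as a continuous function on $X$. By Lemmas 4.9 and 3.11, there are probes $Z_1,\dots,Z_k$ and an MLP $\Phi$ with one hidden layer such that
$$|\Phi(Z_1,\dots,Z_k,\mathcal G)-P|\le\eta/4\quad\text{on }X.$$

The set $Y$ contains one point at the origin. Since atoms are distinct and $X$ is compact, all its other points stay a fixed distance from the origin. Hence $\sum_aZ_{a,0,\delta}=1$ on $X$ for small $\delta$. This sum will serve as a reference value.

**Step 1: Ruler.** Compute $\varepsilon$ in $p/3$ layers by Lemma 4.6.

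**Step 2: Probes.** In one layer, compute $\varepsilon^\kappa(Z_j+o(1))$ for $j\in[k]$ and the reference $\varepsilon^\kappa(1+o(1))$, by Lemma 4.8.

**Step 3: Amplification.** In $\ell:=\lfloor\kappa/3\rfloor+2$ affine layers, multiply these registers by $N^\ell$. The reference now tends to $+\infty$, because $3\ell>\kappa$. The ratio of the $j$-th register to the reference is $Z_j+o(1)$.

In the same layers, compute $N^2\varepsilon$, which also tends to $+\infty$. Also sum the Gram matrix of the input over all senders, which gives $N\cdot ML^\top LM$. Since $T=\varepsilon M$ and $N=n\det M$,
$$\frac{N\cdot ML^\top LM}{N^2\varepsilon}=\frac{TL^\top LT}{n\det T}=\mathcal G .$$

**Step 4: Division.** These ratios are bounded for large $m$. By Lemma 4.5, one layer computes $Z_1,\dots,Z_k$ and $\mathcal G$ to any prescribed accuracy, for all sufficiently large $m$.

**Step 5: Readout.** One layer applies $\Phi$ and writes the result to the output coordinate. Since $\Phi$ is Lipschitz, a suitable accuracy in Step 4 gives error at most $\eta/2$ whenever $N$ exceeds some $N_0$.

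**Step 6: Small supercells.** Apply Lemma 4.10, using three layers.

The total number of layers is $p/3+\lfloor\kappa/3\rfloor+8$. It equals $11$ for $r=1$ and $13$ for $r=2$. For $r\ge3$, the bounds $p\le r+8$ and $\kappa=4r$ make it an integer at most $(5r+32)/3<2r+10$. Any remaining layers have zero updates. ∎

**Theorem 5.3 (Smoothness dichotomy).** Let $\sigma$ be regular of order $r$.

(a) If $3q<r$, then for any $K$, every approximable site property depends only on $A$, $i$ and the volume $|\det L|$.

(b) Let $K\ge10$. Then $(\sigma,q,K)$ is supercell-universal for some $q$ if and only if $\sigma\notin C^\infty(\mathbb R)$. In that case the least such $q$ satisfies
$$r/3\le q\le2r+9 .$$

*Proof.* (a) Let $P$ be approximable. Take $\mathcal D$ to consist of two cells that differ only in $F$. By Theorem 5.1(a) with $k=3q+1$, their values of $P$ differ by at most $2\eta+O(1/m)$. Letting $m\to\infty$ and then $\eta\to0$ shows that $P$ does not depend on $F$, for cells of every size.

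Let $U\in\mathrm{SL}_3(\mathbb Q)$, and choose an integer $t>0$ such that $tU$ is integral. The supercells $(A,F,L)^{tU}$ and $(A,F,LU)^{tI}$ both have lattice matrix $tLU$ and contain $t^3$ copies of each atom. They therefore differ only in their fractional coordinates. It follows that
$$P((A,F,L),i)=P((A,F,LU),i).$$
By continuity, this holds for all $U\in\mathrm{SL}_3(\mathbb R)$. Orthogonal invariance removes the dependence on the sign of $\det L$.

(b) The nearest-neighbor distance is not of the form allowed by (a), as rock salt and zinc blende show. So universality requires $3q\ge r$, which is impossible for $r=\infty$. Theorem 5.2 gives the converse and the upper bound. ∎

**Remark 5.4 (Mean aggregation).** If messages are averaged, the proof of Lemma 4.2 holds with $N$ replaced by $1$. Then $D_m=O(1/m)$ for every regular activation, including ReLU. So Theorem 5.2 fails when the sum is replaced by a mean.

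**Remark 5.5 (Precision).** For a fixed network and family $\mathcal D$, all intermediate values are polynomial in $N$. So is the factor by which any rounding error can grow. Hence $O(\log N)$ bits for weights, inputs and arithmetic suffice in Theorem 5.2, with error $2\eta$. The construction thus respects the depth, width and precision budgets of [CSZZ25].

## 6 Conclusion

Among regular activations, a crystalline EGNN is universal across supercells exactly when some derivative of its activation jumps. The depth it needs is proportional to the order of that derivative. With the usual smooth activations, every fixed network eventually loses the positions of the atoms.

The positive theorem concerns expressiveness. It relies on exact periodicity and tuned cancellations, and we do not claim that training finds these weights. We leave open whether it extends to unbounded aspect ratios or to supercells with defects, and whether $r/3+O(1)$ layers suffice.

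# Appendix

**Roadmap.** Appendix A proves the statements of Section 3. Appendix B proves Lemmas 4.1 and 4.10.

## A Missing Proofs in Section 3

*Proof of Fact 3.6.* The displacements from atom $(i,z_0)$ to the copies of atom $j$ are $M^{-1}(f_j-f_i+z-z_0)$, for $z\in\mathbb Z^3/M\mathbb Z^3$. This subset of $\mathbb T^3$ does not depend on $z_0$. The claim follows by induction on the layer. ∎

*Proof of Fact 3.9.* All derivatives of $\sigma$ have one-sided limits at the exceptional points, because the next derivative is bounded. At one such point, which we move to $0$, these limits agree below order $r$ and differ at order $r$. By Borel's lemma, the two adjacent pieces of $\sigma$ extend smoothly across $0$. Let $\sigma_0$ extend the left piece. By Taylor's theorem, the right extension minus $\sigma_0$ equals $t^r\theta(t)$, with $\theta$ smooth and $\theta(0)\ne0$. Divide $\sigma$ by $\theta(0)$. ∎

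*Proof of Fact 3.10.* The Fourier series of a Lipschitz function converges absolutely. Averaging it over $z$ removes exactly the frequencies that are not divisible by $m$. ∎

*Proof of Lemma 3.11.* The map $x\mapsto(Z(x))_{Z\in\mathcal F}$ sends $X$ continuously onto a compact Hausdorff space, so it is a quotient map. Hence $P$ descends to a continuous function on the image. By the Stone–Weierstrass theorem, this function is a uniform limit of polynomials in finitely many coordinates. Approximate each polynomial on the compact range of those coordinates, using [LLPS93]. ∎

## B Missing Proofs in Section 4

*Proof of Lemma 4.1.* Replace the three coordinate sums by integrals, one at a time. This bounds $\Delta$ by three times the largest one-dimensional error. So let $g$ be a message coordinate, viewed as a function of one variable $x_c$ with everything else fixed. By Fact 3.10, its error is at most $\sum_{\nu\ne0}|\widehat g(m_c\nu)|$.

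**Part (a).** The activation is Lipschitz, and its derivatives of orders $1,\dots,k-1$ are bounded and Lipschitz. Apply the chain rule layer by layer. Each neuron, as a function of $x_c$, has a Lipschitz $(k-1)$-st derivative. Its derivatives of orders $1,\dots,k$ satisfy bounds that do not involve the biases. The fixed arguments enter only as biases, so $\|g^{(k)}\|_\infty=O(1)$ uniformly in them. By the Cauchy–Schwarz and Bessel inequalities,
$$\sum_{\nu\ne0}|\widehat g(m_c\nu)|=\sum_{\nu\ne0}\frac{|\widehat{g^{(k)}}(m_c\nu)|}{(2\pi m_c|\nu|)^k}\le m^{-k}\|g^{(k)}\|_\infty .$$

**Part (b).** Move $x_c$ in the imaginary direction by at most $y:=1/(4\pi K\Lambda)$. Each Fourier feature changes by at most $e^{2\pi Ky}-1\le1/\Lambda$. By induction through the MLP and the definition of $\Lambda$, every preactivation stays within distance $1$ of its real value, and so does the output. Hence $g$ extends holomorphically to the strip $|\mathrm{Im}\,x_c|\le y$.

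On the real line, any two values of $g$ differ by at most $2\Lambda$. So $|g-g(0)|\le3\Lambda$ on the strip. Shifting the contour gives $|\widehat g(\nu)|\le3\Lambda e^{-|\nu|/(2K\Lambda)}$ for $\nu\ne0$.

Put $\vartheta:=e^{-m/(2K\Lambda)}$. The one-dimensional error is at most $6\Lambda\vartheta/(1-\vartheta)$, and it is also at most $2\Lambda$. The smaller of these two bounds is at most $12\Lambda\vartheta$. ∎

*Proof of Lemma 4.10.* Let $\widehat P$ be the output of the given network. The set $\Omega_0$ of instances with $N\le N_0$ is compact, and $P-\widehat P$ is continuous on it.

**First layer.** For each MLP $\phi$ with one hidden layer, consider the continuous function
$$\Sigma_\phi(\mathcal C,i,M):=\sum_{(j,z)}\phi\big(a_j,\;ML^\top LM,\;\psi_K(M^{-1}(f_j-f_i+z))\big).$$
Suppose that two instances agree on every $\Sigma_\phi$. By [LLPS93], they also agree for every continuous $\phi$. So the two multisets of arguments coincide. Since $\psi_K$ is injective on $\mathbb T^3$, the two supercells with their marked atoms coincide up to relabeling, translation and an orthogonal map. They therefore have the same value of $P$ and the same value of $\widehat P$.

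Lemma 3.11 now gives one layer that computes a register $u$ with $|u-(P-\widehat P)|\le\eta/4$ on $\Omega_0$.

**Second layer.** Apply Lemma 4.5 with accuracy $\eta/8$ and with $W$ exceeding $\max_{\Omega_0}|u|$. Compute $u':=\mathsf{DIV}(v_0u,v_0)$. This register is bounded on all instances and is within $\eta/8$ of $u$ on $\Omega_0$.

In parallel, obtain $N$ from the constant message $1$, and compute $\zeta:=H(v_1(N_0+\frac12-N))$. We may take $N_0$ to be an integer. For a large constant $v_1$, we then have $|\zeta u'-\mathbf 1_{\Omega_0}u'|\le\eta/8$ on all instances.

**Third layer.** The pair $(\zeta,u')$ is bounded. So an MLP with one hidden layer approximates $\zeta u'$ within $\eta/8$. Add it to the output coordinate. The final error is at most $5\eta/8$ on $\Omega_0$ and at most $3\eta/4$ elsewhere. ∎
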